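# Improved a-priori error bounds for elliptic optimal control problems with gradient constraints, and their sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lowest order Raviart–Thomas discretization of a linear elliptic control problem with $L^r$ control cost, no control constraints, and a constant pointwise bound on the gradient of the state. The domain is $C^{1,1}$ in dimension $d=2,3$, the coefficients are smooth and the meshes are quasi-uniform. For every $r\ge2$ we prove convergence of any order below $1/r$ for the control in $L^r$, and of any order below $1/2$ for the state in $L^2$. The previous bounds required $r>d$, and their orders were smaller by the factor $(r-d)/(r-1)$. The exponent $1/r$ cannot be raised for any of these $r$ and $d$. The exponent $1/2$ cannot be raised when $d=2$ and either $r=2$ or $r\ge4$.

**Mathematics Subject Classification (2020).** Primary 49M25; Secondary 49N60, 65N30.

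**Keywords.** Elliptic optimal control, gradient constraints, mixed finite elements, error estimates.

## 1. Introduction

Bounds on the gradient of the state are used in optimal control to limit quantities such as stresses or heat fluxes. We treat the model case of a linear elliptic equation with a distributed, unconstrained control whose cost is measured in $L^r$. The state equation is discretized by the lowest order Raviart–Thomas element, and the gradient bound is imposed on element averages. For $r>d$ and every $\rho>0$, Deckelnick and Hinze [8, Theorem 3.9] proved

$$\|u-u_h\|_{L^r}\le C_\rho h^{\gamma/r-\rho},\qquad \|y-y_h\|_{L^2}\le C_\rho h^{\gamma/2-\rho},\qquad \gamma=\frac{r-d}{r-1},\tag{1.1}$$

and suggested that the first bound is optimal. To our knowledge these are the best published rates in this setting. They degenerate as $r\downarrow d$.

Theorem 3.2 shows that, under the same hypotheses, $\gamma$ can be replaced by $1$. It holds for all $r\ge2$, so it includes the usual quadratic cost. For $r=4$ and $d=3$, for example, the exponents rise from $1/12$ and $1/6$ to $1/4$ and $1/2$. The main difficulty is that the exact state of the discrete control is slightly infeasible, and no uniform pointwise bound on that control is available. We limit the resulting gain in cost by a weighted trace inequality for the multiplier, combined with a smoothing whose length scale shrinks towards the boundary. In Section 4 we show that the control exponent is sharp for all $r\ge2$ and $d=2,3$, and that the state exponent is sharp for $d=2$ if $r=2$ or $r\ge4$.

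We end the introduction with related work. Optimality conditions go back to Casas and Fernández [5]. For piecewise linear states and $r>d$, Günther and Hinze [10] and Ortner and Wollner [12] obtain the orders in (1.1) with $1-d/r$ in place of $\gamma$. Like [12], we argue by comparing values of the cost. With a quadratic cost and box constraints on the control, the rate $h^{1/2}|\log h|^{1/2}$ is proved in [7]. Wollner [13] treats nonsmooth polygons, and Brenner, Sung and Wollner [3] obtain first order convergence of a $C^1$ method in one dimension. Our preliminary Lemma 2.1 adapts the resolvent method of Brezis and Stampacchia [4]. Its counterpart for bounds on the state itself is due to Casas, Mateos and Vexler [6].

## 2. Mathematical setting

Throughout, $d\in\{2,3\}$ and $\Omega\subset\mathbb R^d$ is a bounded $C^{1,1}$ domain. We set

$$\mathcal Lz=-\operatorname{div}(A\nabla z),\qquad \mathcal Az=\mathcal Lz+a_0z,$$

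where $A=A^T\ge c_0I$, with $c_0>0$, and $a_0\ge0$ are smooth on $\bar\Omega$. The solution operator $S$ of the homogeneous Dirichlet problem for $\mathcal A$ satisfies

$$\|Sf\|_{W^{2,q}}\le C_q\|f\|_{L^q},\qquad 1<q<\infty.\tag{2.1}$$

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm. Given $r\ge2$, $\alpha,\delta>0$ and $y_0\in L^2(\Omega)$, the control problem is

$$\min_{f\in L^r(\Omega)}J(f)=\frac12\|Sf-y_0\|^2+\frac\alpha r\|f\|_{L^r}^r\quad\text{subject to }|\nabla Sf|\le\delta\text{ a.e. in }\Omega.\tag{2.2}$$

The feasible set is closed, convex and contains $0$, so there is a unique solution $u$. We put $y=Su$.

Let $\omega(x)=\operatorname{dist}(x,\partial\Omega)$. This function is $C^{1,1}$ near $\partial\Omega$, and we have $|\{\omega<t\}|\le Ct$ and $|y|\le\delta\omega$. We abbreviate

$$\Theta_Ks=\operatorname{sign}(s)(|s|-K)_+,\qquad Z(z)=|D^2z|+|\nabla z|+|z|.$$

Differentiation gives, componentwise for $z\in H^3_{loc}$,

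$$\mathcal L\nabla z=\nabla\mathcal Az+R,\qquad |R|\le CZ(z).\tag{2.3}$$

### 2.1. Optimality conditions

**Lemma 2.1.** *The control $u$ belongs to $L^\infty(\Omega)$.*

*Proof.* Fix $b\in W^{2,\infty}(\Omega)$ with $b\ge\omega$ in $\Omega$ and $b=\omega$ near $\partial\Omega$. Let $K\ge\max(1,\delta\|\mathcal Ab\|_{L^\infty})$ and $0<\eta\le\epsilon$. Denote by $\beta$ the inverse of $\theta(s)=\eta(s-\Theta_Ks)+\epsilon\Theta_Ks$, and let $z\in H_0^1(\Omega)$ solve the monotone equation

$$\mathcal Az=\beta(y-z)=:v.$$

Comparison with constants gives $|z|\le\|y\|_{L^\infty}$. Hence $v$ is Lipschitz and vanishes on $\partial\Omega$, and $z\in W^{2,q}\cap W^{3,q}_{loc}$ for all $q<\infty$. We claim that there are $K_0$ and $\epsilon_0$ such that

$$\limsup_{\eta\to0}\|\nabla z\|_{L^\infty}\le\delta\qquad\text{for }K\ge K_0,\ \epsilon\le\epsilon_0.\tag{2.4}$$

Let $\psi\in H_0^1$ solve $\mathcal A\psi+\psi/\eta=K$. Then $0\le\psi\le\eta K$ and $|\mathcal A\psi|\le K$, so $\|\nabla\psi\|_{L^\infty}\to0$ as $\eta\to0$ by (2.1) and compactness. For $\bar z=\delta b+\psi$ we have $\mathcal A\bar z\ge-\psi/\eta\ge\beta(y-\bar z)$. By comparison and symmetry $|z|\le\bar z$. Thus $|\nabla z|\le\delta+o(1)$ on $\partial\Omega$.

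On $\{|\nabla z|>\delta\}$, (2.3), ellipticity and $|v|\le CZ(z)$ give

$$\mathcal L\tfrac12|\nabla z|^2\le-\beta'(y-z)|\nabla z|(|\nabla z|-\delta)-cv^2+C_1|\nabla z|^2,$$

with $c,C_1>0$ independent of $K,\epsilon,\eta$. Suppose that $2C_1\epsilon\le1$ and $cK^2\ge4C_1\delta^2$. Then the right side is nonpositive a.e. where $|\nabla z|>\delta(1+2C_1\eta)$:

- if $|\nabla z|\ge2\delta$, use $\beta'\ge1/\epsilon$;
- if $|\nabla z|<2\delta$ and $|v|\ge K$, use the term $-cv^2$;
- if $|\nabla z|<2\delta$ and $|v|<K$, use $\beta'=1/\eta$.

The weak maximum principle now proves (2.4).

Since $y-z=\theta(v)$, integration by parts yields

$$\int_\Omega|v|^{r-2}v(u-v)=\int_\Omega|v|^{r-2}v\,\mathcal A\theta(v)\ge c_0\epsilon\|\nabla\Theta_Kv\|^2.\tag{2.5}$$

In particular $\|v\|_{L^r}\le\|u\|_{L^r}$. By (2.4), a multiple $(1-o(1))v$ is feasible. We can therefore choose $\eta\le\epsilon^2$ so small that $J(u)\le J(v)+\epsilon^2$. Convexity gives $J'(v)(u-v)\le\epsilon^2$, and with (2.5),

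$$\alpha c_0\|\nabla\Theta_Kv\|^2\le\int_\Omega|z-y_0||\Theta_Kv|+C_K\epsilon.$$

As $\epsilon\to0$ we have $z\to y$ in $L^2$, hence $v\rightharpoonup u$ in $L^r$. The norm bound makes this convergence strong. Thus $\Theta_Ku\in H_0^1$ and

$$\alpha c_0\|\nabla\Theta_Ku\|^2\le\int_\Omega|y-y_0||\Theta_Ku|\qquad(K\ge K_0).$$

By $H_0^1\subset L^6$ and Hölder's inequality, $\varphi(K)=|\{|u|>K\}|$ satisfies $\varphi(K')\le C(K'-K)^{-6}\varphi(K)^2$ for $K'>K\ge K_0$. Stampacchia's iteration [11, Chapter II, Lemma B.1] shows that $\varphi$ vanishes for large $K$. ∎

Put $q=\max(r,4)$. Then $u$ also minimizes $J$ over $L^q$ under the convex constraint $\frac12(|\nabla Sf|^2-\delta^2)\le0$ in $C(\bar\Omega)$, for which $0$ is a Slater point. The multiplier rule (compare [5]) gives a finite measure $\lambda\ge0$ on $\bar\Omega$, supported in $\{|\nabla y|=\delta\}$, with

$$J'(u)f+\int_{\bar\Omega}\nabla y\cdot\nabla Sf\,d\lambda=0\qquad\forall f\in L^q(\Omega).\tag{2.6}$$

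The derivative $J'(u)=\alpha|u|^{r-2}u+S(y-y_0)$ is a bounded function. Therefore

$$\Big|\int_{\bar\Omega}\nabla y\cdot\nabla z\,d\lambda\Big|\le C\|\mathcal Az\|_{L^1}\qquad\forall z\in W^{2,q}\cap H_0^1.\tag{2.7}$$

### 2.2. Estimates for the multiplier

Below, balls are closed and $\ell_s=1+|\log s|$.

**Lemma 2.2.** *(a) If $d=3$, $x_0\in\Omega$ and $0<2t\le R<\omega(x_0)$, then*

$$\lambda(B_t(x_0))\le C\frac tR\big(\lambda(B_R(x_0))+R^2\big).$$

*(b) If $L\ge1$, $0<s\le\operatorname{diam}\Omega$, and $x_1,\dots,x_n\in\partial\Omega$ have mutual distances at least $s$, then*

$$\sum_{i=1}^n\lambda(B_{Ls}(x_i))\le C_L\ell_s^2(ns^{d-1})^{1/2}.$$

*Proof.* (a) Put $\sigma=(|x-x_0|^2+t^2)^{1/2}$ and $g=t/\sigma$, so that $g-|x-x_0||\nabla g|=g^3$. Let $\chi$ be a standard cutoff for $B_R(x_0)$ which equals $1$ on $B_{R/2}(x_0)$, and take $z=\chi g\,(y-y(x_0))$. On $B_R(x_0)$ we have $|y-y(x_0)|\le\delta|x-x_0|$. Hence $|\mathcal Az|\le Ct\sigma^{-2}$, and on $\operatorname{supp}\lambda$,

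$$\nabla y\cdot\nabla z\ge\delta^2\chi g^3-C(t/R)\mathbf 1_{B_R(x_0)}.$$

Now apply (2.7) and $\int_{B_R(x_0)}\sigma^{-2}\le CR$.

(b) Note that $n\le Cs^{1-d}$. Define

$$\sigma_i=(|x-x_i|^2+s^2)^{1/2},\quad \sigma=\min_i\sigma_i,\quad N=1+\log n,\quad g=s\Big(\sum_i\sigma_i^{-N}\Big)^{1/N}.$$

Then $s/\sigma\le g\le es/\sigma$. With the weights $w_i=\sigma_i^{-N}/\sum_j\sigma_j^{-N}$ we have $\nabla\log g=-\sum_iw_i(x-x_i)\sigma_i^{-2}$. This gives $|\nabla g|\le g/\sigma$ and $|D^2g|\le CNg/\sigma^2$. Since $\omega\le|x-x_i|$, Jensen's inequality for $t\mapsto t^{-2/N}$ gives

$$g-\omega|\nabla g|\ge g\sum_iw_i\frac{s^2}{\sigma_i^2}\ge n^{-2/N}g^3\ge e^{-2}(s/\sigma)^3.$$

Take $z=yg$. From $|y|\le\delta\omega\le\delta\sigma$ we obtain $|\mathcal Az|\le CNs\sigma^{-2}$, and $\nabla y\cdot\nabla z\ge\delta^2(g-\omega|\nabla g|)$ on $\operatorname{supp}\lambda$. The balls $B_{Ls}(x_i)$ have bounded overlap, so (2.7) bounds the sum in (b) by $C_LNs\int_\Omega\sigma^{-2}$.

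The set $\{x\in\Omega:\min_i|x-x_i|<t\}$ has measure at most $C\min(nt^d,t)\le C\sqrt n\,t^{(d+1)/2}$. Consequently

$$s\int_\Omega\sigma^{-2}\le Cs+Cs\sqrt n\int_0^1\frac{t^{(d+1)/2}}{(t+s)^3}\,dt\le C\ell_s(ns^{d-1})^{1/2}.$$

As $N\le C\ell_s$, this proves (b). ∎

These growth estimates imply a trace inequality whose weight vanishes at the boundary.

**Lemma 2.3.** *For $2<q\le6$ and $G\in W^{1,6}(\Omega)$,*

$$\int_{\bar\Omega}|G|\,d\lambda\le C_q\big(\|G\|_{L^1}+\|\omega^{1/2}\nabla G\|_{L^q}\big).$$

*Proof.* Each $x\in\bar\Omega$ is the vertex of an interior cone of fixed size in which $|x-x'|\le M\omega(x')$, with a fixed $M\ge1$. Integration along the rays of this cone (see [1, Chapter 4]) gives

$$|G(x)|\le C\|G\|_{L^1}+C\int_{\{|x-x'|\le M\omega(x')\}}\frac{|\nabla G(x')|}{|x-x'|^{d-1}}\,dx'.$$

Let $m=q/(q-1)<2$. By Fubini's theorem and Hölder's inequality, it suffices to show that $\omega^{-1/2}k\in L^m(\Omega)$, where

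$$k(x)=\int_{B_{M\omega(x)}(x)}|x-x'|^{1-d}\,d\lambda(x').$$

Fix $s=2^{-l}\operatorname{diam}\Omega$ and $\Omega_s=\{s/2<\omega\le s\}$. Choose a maximal $s$-separated set $x_1,\dots,x_n\in\partial\Omega$. The balls $B_{2s}(x_i)$ cover $\Omega_s$. Arrange the numbers $\Lambda_i=\lambda(B_{(M+2)s}(x_i))+s^{d-1}$ in decreasing order. Lemma 2.2(b), applied to the first $i$ points, gives $\Lambda_i\le C\ell_s^2s^{(d-1)/2}i^{-1/2}$. Since $m<2$ and $n\le Cs^{1-d}$,

$$\sum_i\Lambda_i^m\le C\ell_s^{2m}s^{(d-1)(m-1)}.$$

For $t\le Ms$ we have

$$\sup_{x\in\Omega_s\cap B_{2s}(x_i)}\lambda(B_t(x))\le C(t/s)^{d-2}\Lambda_i,\qquad\int_{B_{2s}(x_i)}\lambda(B_t(x))\,dx\le Ct^d\Lambda_i.$$

The first bound is trivial if $d=2$ or $t>s/4$. Otherwise it is Lemma 2.2(a) with $R=s/2$. Combining the last two displays,

$$\int_{\Omega_s}\big(t^{1-d}\lambda(B_t(x))\big)^m\,dx\le C\ell_s^{2m}t^{2-m}s^{m-1}.$$

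Almost everywhere in $\Omega_s$ we have $k(x)\le C\sum_{j\ge0}t_j^{1-d}\lambda(B_{t_j}(x))$, where $t_j=2^{-j}Ms$. Hence $\|\omega^{-1/2}k\|_{L^m(\Omega_s)}\le C\ell_s^2s^{1/m-1/2}$, which is summable over $l$. ∎

## 3. Finite element discretization

### 3.1. Mixed approximation of the state

We use the meshes of [8]. The triangulation $\mathcal T_h$ has mesh size $h$ and covers $\bar\Omega$ exactly, with one curved face permitted for boundary elements. Every element contains a ball of radius $\kappa h$ and lies in a ball of radius $h/\kappa$, for a fixed $\kappa>0$.

Let $Y_h$ be the piecewise constants, and let $\mathbf V_h\subset H(\operatorname{div},\Omega)$ consist of the fields of the form $\mathbf a+bx$ on each element. For $f\in L^2$, define $(S_hf,\mathbf v_h)\in Y_h\times\mathbf V_h$ by

$$\int_\Omega A^{-1}\mathbf v_h\cdot\mathbf w_h+S_hf\operatorname{div}\mathbf w_h=0,\qquad\int_\Omega z_h(\operatorname{div}\mathbf v_h-a_0S_hf+f)=0$$

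for all $(z_h,\mathbf w_h)\in Y_h\times\mathbf V_h$. The discrete gradient is $D_hf|_T=|T|^{-1}\int_TA^{-1}\mathbf v_h$, and the discrete problem reads

$$\min_{f\in L^r(\Omega)}J_h(f)=\frac12\|S_hf-y_0\|^2+\frac\alpha r\|f\|_{L^r}^r\quad\text{subject to }|D_hf|\le\delta.\tag{3.1}$$

It has a unique solution $u_h$, and we put $y_h=S_hu_h$. Since $S_hf$ and $D_hf$ depend only on the element means of $f$, Jensen's inequality shows that $u_h\in Y_h$.

We use two known estimates, stated in [8, (3.9) and Lemma 3.4]; the second rests on [9]. With $\mathbf v=A\nabla Sf$, $d<q<\infty$ and $h\le h_0$,

$$\|Sf-S_hf\|+\|\mathbf v-\mathbf v_h\|\le Ch\|f\|,\qquad\|\mathbf v-\mathbf v_h\|_{L^\infty}\le C_qh^{1-d/q}|\log h|^{1-2/q}\|f\|_{L^q}.$$

Together with (2.1) and the Poincaré and Morrey inequalities, they give for every $\rho>0$

$$\|Sf-S_hf\|+\|\nabla Sf-D_hf\|\le Ch\|f\|,\tag{3.2}$$

$$\|\nabla Sf-D_hf\|_{L^\infty}\le C_\rho h^{1-\rho}\|f\|_{L^\infty}.\tag{3.3}$$

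### 3.2. Error analysis

The next lemma limits how much an almost feasible control can lower the cost.

**Lemma 3.1.** *Let $K\ge1$, $0<\rho<\frac12$, $0<h\le1$ and $\eta\ge h^{1/2-\rho}$. Suppose that $f=f_1+f_2$ and $e=(|\nabla Sf|-\delta-Kh^{1-\rho})_+$ satisfy*

$$\|f\|_{L^r}\le K,\qquad\|f_1\|_{L^\infty}\le K,\qquad\|f_2\|\le\eta,\qquad\|e\|\le Kh\eta.$$

*Then $J(f)\ge J(u)-Ch^{1/2-\rho}\eta$, with $C$ independent of $f$, $h$ and $\eta$.*

*Proof. Step 1: smoothing.* Let $\tau=h(h+S1)$. By Hopf's lemma and (2.1),

$$ch(h+\omega)\le\tau\le Ch(h+\omega),\qquad|\nabla\tau|\le Ch,\qquad\mathcal A\tau\ge0.$$

Let $\phi\in H^2\cap H_0^1$ solve $\mathcal A\phi+\phi/\tau=f$. Put $v=\phi/\tau\in H^2\cap H_0^1$ and $z=Sv=Sf-\phi$. Testing with $|v|^{m-2}v$, $m\ge2$, gives

$$\|v\|_{L^m}^m+\int_\Omega(m-1)\tau|v|^{m-2}A\nabla v\cdot\nabla v+\int_\Omega\frac{(m-1)\mathcal A\tau+a_0\tau}{m}|v|^m=\int_\Omega f|v|^{m-2}v.$$

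So the linear map $f\mapsto v$ does not increase any $L^m$ norm with $2\le m\le\infty$. As $\|\phi\|\le Ch$, it follows that

$$J(v)\le J(f)+Ch.\tag{3.4}$$

Moreover $v=v_1+v_2$ with $|v_1|\le K$ and $\|v_2\|\le\eta$. By (2.1) with $q=2+1/\rho$,

$$\|(Z(Sv_1)-h^{-\rho})_+\|^2\le h^{\rho(q-2)}\|Z(Sv_1)\|_{L^q}^q\le Ch.$$

Writing $Z=Z(z)$ and $\Sigma=\{\omega<3h\}$, we conclude that

$$Z\le h^{-\rho}+\xi\ \text{ with }\xi\ge0,\ \|\xi\|\le C\eta,\qquad\|Z\|_{L^2(\Sigma)}+\|f\|_{L^2(\Sigma)}\le C\eta.\tag{3.5}$$

*Step 2: the constraint violation of $z$.* We have $z\in C^1(\bar\Omega)\cap W^{2,6}\cap H^3_{loc}$. Let $\Gamma=|\nabla z|$. On $\{\Gamma>0\}$, (2.3) and the convexity of the norm give $\mathcal L\Gamma\le\Gamma^{-1}\nabla z\cdot\nabla v+CZ$. Insert $\tau\nabla v=\nabla Sf-\nabla z-v\nabla\tau$ and use $|v|+|\nabla\Gamma|\le CZ$. This yields

$$-\operatorname{div}(\tau A\nabla\Gamma)+\Gamma\le|\nabla Sf|+C_2hZ.$$

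Hence $G=(\Gamma-\delta-(K+C_2)h^{1-\rho})_+$ satisfies

$$-\operatorname{div}(\tau A\nabla\Gamma)+G\le e+C_2h\xi\qquad\text{on }\{G>0\}.\tag{3.6}$$

We first estimate $G$ in $\Sigma'=\{\omega<2h\}$. On $\Sigma$ we have $|\phi|\le Ch^2Z$. Caccioppoli's inequality for $\phi$ and (3.5) give

$$\|\nabla\phi\|_{L^2(\Sigma')}^2\le C\int_\Sigma(h^{-2}\phi^2+|f\phi|)\le Ch^2\eta^2.$$

Since $G\le e+|\nabla\phi|$ and $|\nabla G|\le Z$, we obtain

$$\int_{\Sigma'}(G^2+\tau|\nabla G|^2)\le Ch^2\eta^2.\tag{3.7}$$

Now test (3.6) with $\chi G$, where $\chi=\min(1,(\omega/h-1)_+)$. Because $\tau|\nabla\chi|\le Ch\mathbf 1_{\Sigma'}$,

$$\int_\Omega\chi(G^2+c_0\tau|\nabla G|^2)\le\int_\Omega(e+C_2h\xi)G+Ch\int_{\Sigma'}ZG\le Ch\eta\|G\|.$$

Adding (3.7) and absorbing $\|G\|$ gives

$$\|G\|\le Ch\eta,\qquad\|\omega^{1/2}\nabla G\|\le Ch^{1/2}\eta.$$

*Step 3: conclusion.* We also have the crude bound

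$$\|\nabla G\|_{L^6}\le C\|v\|_{L^6}\le Ch^{-2}\|\phi\|_{H^2}\le Ch^{-2}\|f-v\|\le Ch^{-2}\le Ch^{-3}\cdot h^{1/2}\eta.$$

Take $1/q=(1-\vartheta)/2+\vartheta/6$ with $\vartheta=\rho/3$. Interpolation and Lemma 2.3 give $\int G\,d\lambda\le Ch^{1/2-\rho}\eta$. By convexity and (2.6),

$$J(v)-J(u)\ge-\int_{\bar\Omega}\nabla y\cdot\nabla(z-y)\,d\lambda\ge-\delta\int_{\bar\Omega}(\Gamma-\delta)\,d\lambda\ge-C(h^{1-\rho}+h^{1/2-\rho}\eta).$$

Since $h^{1-\rho}\le h^{1/2-\rho}\eta$, the assertion follows from (3.4). ∎

We can now remove the factor $\gamma$ from (1.1).

**Theorem 3.2.** *Let $d\in\{2,3\}$ and $r\ge2$, and let $u$ and $u_h$ solve (2.2) and (3.1). For every $\rho>0$ there are $C_\rho$ and $h_0>0$ such that, for $h\le h_0$,*

$$\int_\Omega(|u|+|u_h|)^{r-2}|u-u_h|^2+\|y-y_h\|^2+|J(u)-J_h(u_h)|\le C_\rho h^{1-\rho}.$$

*In particular,*

$$\|u-u_h\|_{L^r}\le C_\rho h^{1/r-\rho},\qquad\|y-y_h\|\le C_\rho h^{1/2-\rho}.$$

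*Proof.* We may assume $\rho<\frac12$. From $J_h(u_h)\le J_h(0)$ we get $\|u_h\|_{L^r}\le C$. By Lemma 2.1 and (3.3), the control $(1+Ch^{1-\rho})^{-1}u$ is feasible for (3.1). Using (3.2), we find

$$|J(u_h)-J_h(u_h)|\le Ch,\qquad J(u_h)\le J(u)+Ch^{1-\rho}.\tag{3.8}$$

Put $f=\frac12(u+u_h)$ and

$$E=\int_\Omega(|u|+|u_h|)^{r-2}|u-u_h|^2+\|y-Su_h\|^2.$$

The elementary inequality $\frac12|a|^r+\frac12|b|^r-|\frac{a+b}2|^r\ge c_r(|a|+|b|)^{r-2}|a-b|^2$ gives

$$cE\le\tfrac12J(u)+\tfrac12J(u_h)-J(f).\tag{3.9}$$

Let $w=\Theta_Mu_h$ with $M=1+\|u\|_{L^\infty}$. Where $w\ne0$ we have $|u_h|\ge1$ and $|w|\le|u-u_h|$. Thus $\|w\|^2\le E$, while $|u_h-w|\le M$. Feasibility of $u_h$ and (3.3), applied to $u_h-w$, give

$$|\nabla Su_h|\le\delta+Ch^{1-\rho}+|\nabla Sw-D_hw|.$$

By (3.2), the last term has $L^2$ norm at most $ChE^{1/2}$. Lemma 3.1 therefore applies to $f$, with $f_2=w/2$ and $\eta=E^{1/2}+h^{1/2-\rho}$:

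$$J(f)\ge J(u)-Ch^{1/2-\rho}E^{1/2}-Ch^{1-2\rho}.\tag{3.10}$$

Combining (3.8)–(3.10) with Young's inequality gives $E\le Ch^{1-2\rho}$. Then (3.9) and (3.10) also give $J(u_h)\ge J(u)-Ch^{1-2\rho}$. It remains to use $\|Su_h-y_h\|\le Ch$ and to rename $\rho$. ∎

**Remark 3.3.** The discretization entered only through the linearity of $S_h$ and $D_h$ and the estimates (3.2), (3.3). The theorem holds for any other scheme with these properties.

## 4. Examples

In both examples $\alpha=\delta=1$, and we write $P=|u|^{r-2}u$.

### 4.1. Sharpness for the control

**Theorem 4.1.** *Let $d\in\{2,3\}$, $r\ge2$ and $0<\beta<1$. There are a $C^{2,\beta}$ domain, an operator $\mathcal A$ as in Section 2 and $y_0\in L^\infty$ such that, on every mesh family as in Section 3.1,*

$$\|u-u_h\|_{L^r}\ge ch^{1/r+\beta}\qquad\text{for all small }h.$$

*Proof.* We construct a planar domain $\Omega'$ close to $D=\{\xi\in\mathbb C:1<|\xi|<4\}$. For $d=2$ take $\Omega=\Omega'$ and $m=1$. For $d=3$, rotate $\Omega'$ about the line $\operatorname{Re}\xi=-10$, and let $m$ be the distance to that line. The operator $\mathcal A=-\operatorname{div}(m^{-1}\nabla\,\cdot)$ acts on functions of the planar variable as $-m^{-1}$ times the planar Laplacian.

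For an integer $b\ge2$, let

$$H(\xi)=M+\operatorname{Re}\sum_{k\ge1}b^{-k\beta}\xi^{-b^k},$$

with $M$ such that $H\ge1$ on $D$. This function is harmonic and belongs to $C^{0,\beta}(\bar D)$. For $b$ large,

$$|\nabla H|\ge cb^{k(1-\beta)}\qquad\text{if }b^{-k}\le\log|\xi|\le2b^{-k}.\tag{4.1}$$

Indeed, after differentiating and dividing by $b^{k(1-\beta)}/|\xi|$, the $k$-th term has modulus at least $e^{-2}$. The other terms sum to at most $(b^{1-\beta}-1)^{-1}+\sum_{j\ge1}b^je^{-b^j}$.

Choose a bump $B\ge0$, compactly supported in $(0,\log4)$ and symmetric about $\log2$, with $\int B=2$ and with all positive powers smooth. Let $F''=-B$, $F(0)=0$, $F'(0)=1$, and $Y_*=F(\log|\xi|)$. Then $Y_*=0$ on $\partial D$ and $|\nabla Y_*|\le1/|\xi|$, with equality near $|\xi|=1$. Let $\chi\ge0$ be a radial cutoff equal to $1$ near $|\xi|=1$, again with smooth positive powers, whose support avoids that of $\Delta Y_*$ and the outer circle.

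For a real function $\psi\in C^{1,\beta}$ on the unit circle, let $g_\psi$ be the bounded holomorphic function in $|\xi|>1$ that is real at infinity and has real part $\psi$ on the circle. By Privalov's theorem, $\psi\mapsto g_\psi$ is bounded into $C^{1,\beta}(\bar D)$. For $a\in\mathbb C$ put

$$g=g_\psi+a\xi-\bar a/\xi,\qquad p=\frac1{2\pi i}\oint_{|\xi|=2}e^g\,d\xi,\qquad\Phi(\xi)=1+\int_1^\xi\Big(e^{g(\zeta)}-\frac p\zeta\Big)d\zeta.$$

Let $W\in C^{2,\beta}(\bar D)$ solve

$$\Delta W=(m\circ\Phi)|e^g|^2\chi H^{1/(r-1)}\ \text{ in }D,\qquad W=0\ \text{ on }\partial D.$$

Consider the following equations for $(\psi,a)$:

$$\psi-\log(1+\epsilon\,\partial_{|\xi|}W)=0\ \text{ on }|\xi|=1,\qquad p=0.$$

For $\epsilon=0$ they have the solution $(0,0)$. The derivative there has the form $(\psi,a)\mapsto(\psi,\ell(\psi)-\bar a)$, with $\ell$ bounded and linear, so it is invertible. The implicit function theorem gives a solution of size $O(\epsilon)$ for small $\epsilon>0$. Then $\Phi$ is a conformal map that is $O(\epsilon)$-close to the identity in $C^{2,\beta}$. Define

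$$\Omega'=\Phi(D),\qquad y=(Y_*+\epsilon W)\circ\Phi^{-1},\qquad u=\mathcal Ay.$$

Since $\operatorname{Re}g=\psi$ on the unit circle, $|\nabla y|=1$ and $\partial_ny=-1$ on the corresponding boundary component $\Sigma$. Near the unit circle, $|\nabla y|\circ\Phi=1/|\xi|+O(\epsilon)$ in $C^1$. Elsewhere it is at most $1/|\xi|+O(\epsilon)$. Hence $|\nabla y|\le1$ for a sufficiently small $\epsilon$, which we fix.

Near $\Sigma$ we have $P=-\epsilon^{r-1}H\circ\Phi^{-1}$, so $P<0$ and $\mathcal AP=0$ there. Elsewhere $P$ is smooth, and it vanishes near the other boundary component. Set $y_0=y+\mathcal AP\in L^\infty$. For any feasible $f$, Green's formula gives

$$J'(u)(f-u)=\int_\Sigma m^{-1}|P|(\partial_nSf+1)\ge0.$$

Thus $u$ solves (2.2).

Choose the largest $k$ with $b^{-k}\ge Lh$, where $L$ is a large constant. At least $ch^{1-d}$ elements meet the curve or surface corresponding to $\log|\xi|=\frac32b^{-k}$. All of them lie in the region corresponding to (4.1), and each contains a ball $B_{\kappa h}(x)$. The interior gradient estimate for $\mathcal A(P-t)=0$ gives

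$$\inf_{t\in\mathbb R}\|u-t\|_{L^r(B_{\kappa h}(x))}\ge c\inf_{t\in\mathbb R}\|P-t\|_{L^r(B_{\kappa h}(x))}\ge ch^{1+d/r}|\nabla P(x)|\ge ch^{\beta+d/r}.$$

As $u_h\in Y_h$, summation yields $\|u-u_h\|_{L^r}^r\ge ch^{1+r\beta}$. ∎

### 4.2. Sharpness for the state

The computations in [8], for $r=4$ and with an additional source term, show first order convergence of the state. For problem (2.2) this order fails in general.

**Theorem 4.2.** *Let $d=2$, $\mathcal A=-\Delta$, and $r=2$ or $r\ge4$. There are a disc $\Omega$, a function $y_0\in H^1(\Omega)$ and a quasi-uniform sequence of meshes with $h\to0$ along which $\|y-y_h\|\ge ch^{1/2}$.*

*Proof. Step 1: exact solutions.* Choose an even $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=1$, $\chi''(0)<0$ and $0\le\chi<1$ elsewhere. Choose $g\in C_c^\infty(\mathbb R)$ with $g>0$ and $g'=1$ on a compact interval $I$, and $|g'|<1$ off $I$. We take $g$ so small that $\|g\|_{L^\infty}^2\chi'^2\le\frac12(1-\chi^2)$. For a nonzero $a\ge0$ in $C_c^\infty(\operatorname{int}I)$, put

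$$u_*=-\chi''(0)g,\qquad b=\frac{a'}{12(r-1)u_*^{r-2}},\qquad y=\big(g(x_1)+b(x_1)|x_2|^3\big)\chi(x_2),\qquad u=-\Delta y,$$

where $b=0$ off $I$. Then $y\in W^{3,\infty}$. If $a$ is small, $|\nabla y|\le1-c\min(x_2^2,1)$, and $|\nabla y|=1$ exactly on $I\times\{0\}$. On this segment $\nabla y=e_1$ and $D^2y=\operatorname{diag}(0,-u_*)$.

By the restriction on $r$, $P$ belongs to $W^{3,\infty}$ on each half plane $\pm x_2>0$. It is even in $x_2$, and $-2\partial_2P(x_1,0+)=a'(x_1)$. Thus $-\Delta P$ is the sum of the line measure $a'(x_1)\,dx_1$ on $x_2=0$ and a compactly supported Lipschitz function $F$. With $y_0=y+F$ we obtain

$$J'(u)k=\int a'(x_1)(Sk)(x_1,0)\,dx_1=-\int a(x_1)\,\partial_1Sk(x_1,0)\,dx_1,\tag{4.2}$$

so $u$ is optimal. In a large disc $\Omega$, the same holds for the translates $u^t,y^t,y_0^t$ by $te_2$, $|t|\le1$. Their optimal cost does not depend on $t$. We write $J_h^t$, $y_h^t$ and $m_h(t)$ for the discrete functional, optimal state and optimal cost.

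*Step 2: meshes.* Fix $t_0\in(-1,1)$. Cover a square compactly contained in $\Omega$, with all supports in its interior, by rows of height $h$. Fill each row with translates of the upward triangle $(0,0),(h,0),(\xi,h)$ and of its downward point reflection. Take $\xi=0$ above the line $x_2=t_0$ and $\xi=h/2$ below it. Complete this to a quasi-uniform mesh of $\Omega$, whose mesh size is comparable to $h$. All estimates below are uniform in $t$ and $t_0$.

Let $\mathbf v=\nabla y^t$, let $\Pi_h$ be the Raviart–Thomas interpolation, and let $x_T$ be the centroid of $T$. Taylor expansion gives

$$\mathbf e_T:=|T|^{-1}\int_T(\Pi_h\mathbf v-\mathbf v)=\pm h\mathbf E(D^2y^t(x_T))+O(h^2),$$

with the plus sign on upward triangles. The map $\mathbf E$ is linear and depends only on $\xi/h$. On the upward triangle, the interpolant of $(0,x_2)$ is $\frac12(x_1-\xi,x_2)$. Hence

$$e_1\cdot\mathbf E(\operatorname{diag}(0,1))=(1-2\xi/h)/6.\tag{4.3}$$

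We claim that, on a fixed neighbourhood of the supports,

$$D_hu^t|_T=\nabla y^t(x_T)+\mathbf e_T+o(h).\tag{4.4}$$

We use the parallelogram cancellation known from superconvergence theory [2]. In each row, expand $\mathbf E$ in the normals of the two slanted edge directions. For each normal, pair the triangles across the edges having that normal. A divergence-free $\mathbf w_h\in\mathbf V_h$ is piecewise constant with continuous normal components, and $D^2y^t$ is Lipschitz. The leading terms therefore cancel in each pair, and

$$\Big|\int_\Omega(\Pi_h\mathbf v-\mathbf v)\cdot\mathbf w_h\Big|\le Ch^2\|\mathbf w_h\|_{L^1}.$$

The field $\mathbf v_h-\Pi_h\mathbf v$ is divergence-free, so it equals $\operatorname{curl}\psi_h$ for a continuous piecewise linear $\psi_h$. Both $\mathbf v$ and $\mathbf v_h$ are orthogonal to all such curls. Thus, for continuous piecewise linear $\varphi_h$,

$$\Big|\int_\Omega\nabla\psi_h\cdot\nabla\varphi_h\Big|\le Ch^2\|\nabla\varphi_h\|_{L^1}.$$

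In particular $\|\nabla\psi_h\|\le Ch^2$. Among the dyadic annuli $U=B_{2R}(x_T)\setminus B_R(x_T)$ with $h^{1/2}\le R\le h^{1/4}$, one has $\|\nabla\psi_h\|_{L^2(U)}^2\le Ch^4/|\log h|$. Take for $\varphi_h$ the nodal interpolant of $\zeta(\psi_h-\bar\psi_h)$. Here $\bar\psi_h$ is the mean over $U$, and $\zeta$ is a cutoff equal to $1$ on $B_{4R/3}(x_T)$ and supported in $B_{5R/3}(x_T)$. Poincaré's inequality on $U$ gives

$$\|\nabla\psi_h\|_{L^2(B_R(x_T))}^2\le C\|\nabla\psi_h\|_{L^2(U)}^2+CRh^4=o(h^4).$$

Hence $\nabla\psi_h|_T=o(h)$, which proves (4.4).

*Step 3: two discrete costs.* Let $t_\pm=t_0\pm L\sqrt h$, with $L$ large and fixed.

First take $t=t_-$. Above $x_2=t_0$, the margin $cL^2h$ in the constraint dominates $\mathbf e_T$. Below that line, (4.3) shows that $\nabla y^t(x_T)\cdot\mathbf e_T/h$ is arbitrarily small near the contact segment, for small $h$. Away from the segment, $|\nabla y^t|$ is bounded away from $1$. By (4.4) and (3.3), $\|D_hu^t\|_{L^\infty}\le1+o(h)$. Rescaling $u^t$ gives

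$$m_h(t_-)\le J_h^{t_-}(u^{t_-})+o(h).\tag{4.5}$$

Now take $t=t_+$. Choose a strip of complete rows that contains the line $x_2=t$ and has height $\epsilon$ comparable to $h^{1-1/(2r)}$. As $\epsilon=o(\sqrt h)$, it lies above $x_2=t_0$. Let $\bar\nu=a(x_1)/\epsilon$ in the strip and $\bar\nu=0$ elsewhere. In each grid square, let $\nu$ be twice the mean of $\bar\nu$ on the downward triangle and zero on the upward one. By (4.3) and (4.4),

$$\int_\Omega\nu(e_1\cdot D_hu^t-1)=c_1h+o(h),\qquad c_1=\frac16\int_Iau_*>0.$$

Let $r'=r/(r-1)$ and $k\in L^r$. We have $\|\nu\|_{L^{r'}}\le C\epsilon^{-1/r}$ and the following three bounds.

- Interpolating (3.2) and (3.3) gives $\|D_hk-\nabla Sk\|_{L^r}\le C_\rho h^{1-\rho}\|k\|_{L^r}$.
- Since $\nu-\bar\nu$ has mean zero on each square, $|\int(\nu-\bar\nu)\partial_1Sk|\le Ch\epsilon^{-1/r}\|k\|_{L^r}$.
- By (3.2), (4.2), integration by parts in $x_1$ and the trace bound for $\partial_2Sk$ on horizontal lines, $|(J_h^t)'(u^t)k+\int\bar\nu\,\partial_1Sk|\le C\epsilon\|k\|$.

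For $\rho<1/(2r^2)$ they combine to

$$\Big|(J_h^t)'(u^t)k+\int_\Omega\nu\,e_1\cdot D_hk\Big|\le C(\epsilon+h^{1-\rho}\epsilon^{-1/r})\|k\|_{L^r}=o(h^{1/r'})\|k\|_{L^r}.$$

If $u^t+k$ is discretely feasible, then $\int\nu(e_1\cdot D_h(u^t+k)-1)\le0$. Adding this term to the cost and using uniform convexity gives

$$J_h^t(u^t+k)\ge J_h^t(u^t)+c_1h-o(h)-o(h^{1/r'})\|k\|_{L^r}+c\|k\|_{L^r}^r.$$

Young's inequality yields

$$m_h(t_+)\ge J_h^{t_+}(u^{t_+})+c_1h-o(h).\tag{4.6}$$

*Step 4: conclusion.* Up to $O(h^2)$ and a constant independent of $t$, the value $J_h^t(u^t)$ equals $\int(y^t-y_0^t)(S_h-S)u^t$. By (3.2) and the continuity of translations, its values at $t_+$ and $t_-$ differ by $o(h)$. So (4.5) and (4.6) give $m_h(t_+)-m_h(t_-)\ge c_1h/2$ for small $h$.

As functions of $y_0\in L^2$, the continuous and discrete optimal costs are Moreau envelopes of convex functions. They are $C^1$, with gradients $y_0-y$ and $y_0-y_h$. Since the continuous cost is independent of $t$ and $y_0\in H^1$,

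$$|m_h'(t)|=\Big|\int_\Omega(y^t-y_h^t)\,\partial_ty_0^t\Big|\le C\|y^t-y_h^t\|.$$

The mean value theorem gives a point $t\in(t_-,t_+)$ with $\|y^t-y_h^t\|\ge2c\sqrt h$, where $c>0$ is independent of $h$ and $t_0$. By continuity, the bound $c\sqrt h$ holds on a closed interval around this point. Repeat the construction inside that interval, with $t_0$ its midpoint and a smaller $h$. A point $t$ common to the resulting nested intervals provides a single datum $y_0^t$ for the whole sequence of meshes. ∎
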